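# Sharp regularity of cyclical optimal maps for the repulsive harmonic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the $N$-marginal transport problem with repulsive harmonic cost and uniform marginals on an interval, Di Marino, Gerolin and Nenna found a fractal cyclical optimal map. We ask how regular a cyclical optimal map can be. The answer is an $L^1$ modulus of continuity of order $h\log(1/h)$. We construct optimal maps with this modulus for every density with $\sup\rho<(N-1)\inf\rho$. Within this class no cyclical optimal map does better, both when $N$ is odd and $\rho$ is nearly constant and, for every $N\ge3$, when $\rho$ is smooth and generic.

## Introduction

This paper is about the regularity of cyclical solutions of the problem
$$
(\mathcal{MK})\qquad \min\Big\{\int_{\mathbb R^N}c_w\,d\gamma:\ \gamma\in\Pi_N(\mu)\Big\},\qquad c_w(x_1,\dots,x_N)=-\sum_{i<j}|x_i-x_j|^2 .
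$$
Here $N\ge3$, $\mu=\rho\,dx$ is a probability measure on $[0,1]$, and $\Pi_N(\mu)$ is the set of couplings with all marginals equal to $\mu$. A Borel map $T:[0,1]\to[0,1]$ is *cyclical* if $T_\sharp\mu=\mu$ and its $N$-th iterate $T^N$ is the identity almost everywhere. It is *optimal* if $(Id,T,\dots,T^{N-1})_\sharp\mu$ solves $(\mathcal{MK})$. In Density Functional Theory the iterates $T^k$ are called co-motion functions.

Colombo and Di Marino [4] proved that cyclical maps always approach the minimum. For the Coulomb cost on the line it is attained by a piecewise monotone map [3]. For $c_w$ it need not be attained by any map, as shown by Gerolin, Kausamo and Rajala [7].

Di Marino, Gerolin and Nenna [5, Section 4] found an intermediate behaviour for the uniform measure. The map $S$ that adds $1$ modulo $N$ to every base-$N$ digit is optimal and nowhere differentiable. When $N$ is odd, no cyclical optimal map is differentiable almost everywhere. The same map was later used to improve on the Seidl–Gori-Giorgi–Savin maps for the Coulomb cost on thin shells [11].

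These results exclude bounded variation for one density, but give no rate. So we ask: *is the fractal map as regular as a cyclical optimal map can be, and is its roughness typical?* We measure regularity by
$$
\omega_T(h)=\sup_{0<s\le h}\int_0^{1-s}|T(x+s)-T(x)|\,dx ,
$$
so that $T$ has bounded variation exactly when $\omega_T(h)=O(h)$. To our knowledge the question has not been considered before.

The existence of *plans* with constant sum has been studied under the name of complete mixability; see the survey [13]. It is characterized for monotone densities in [12], and it holds when $\rho\ge3/N$ [10]. Those results do not provide cyclical maps.

### Organization of this paper

Section 1 fixes notation. Section 2 constructs optimal maps. Section 3 proves a rigidity property of periodic measure-preserving maps, and Section 4 deduces the lower bounds. Section 5 contains an application to the Coulomb cost and an example in dimension three.

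### What is new?

Throughout, $0<\lambda\le\rho\le\Lambda$.

(i) *Fractal solutions for non-uniform densities.* If $\Lambda<(N-1)\lambda$, there is a cyclical optimal map whose iterates all have modulus $O(h\log(1/h))$ (Theorem 2.2). The density need only be measurable.

(ii) *The fractal map is as regular as possible.* If $N$ is odd and $\Lambda/\lambda<\frac{N+1}{N-1}$, every cyclical optimal map has $\omega_T(h)\ge c\,h\log(1/h)$ (Theorem 4.1). The threshold $\frac{N+1}{N-1}$ is sharp.

(iii) *The logarithm is typical, whatever the parity of $N$.* Suppose that a plan with constant sum exists. Then the same lower bound holds, with $c$ depending on $T$, for $C^1$ densities with $\rho'\neq0$ and for an open dense set of smooth densities (Theorem 4.5 and Proposition 4.6).

(iv) *An exponential law.* In the setting of (ii), the best cyclical map of total variation at most $V$ misses the minimum by an amount between $e^{-CV}$ and $e^{-cV}$ (Corollary 4.2).

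## 1. Why a logarithm?

### 1.1. Flat maps and quantile coordinates

Let $m$ be the barycenter of $\mu$. For a cyclical map set
$$
\mathcal E(T)=\int\Big|\sum_{k=0}^{N-1}T^k(x)-Nm\Big|^2d\mu(x).
$$
Since $c_w=|\sum x_i|^2-N\sum x_i^2$, the cost of $T$ is $\mathcal E(T)$ plus a constant depending only on $\mu$ and $N$. The same identity holds for plans.

Following [5], we call $\mu$ *flat* if some plan is concentrated on $\{\sum x_i=Nm\}$, and we call $T$ *flat* if $\mathcal E(T)=0$. A flat map is optimal. If $\mu$ is flat, every cyclical optimal map is flat. By Jensen's inequality, both statements also hold for every cost $f(x_1+\dots+x_N)$ with $f$ strictly convex.

Let $F(x)=\mu([0,x])$ and $q=F^{-1}$, so that $1/\Lambda\le q'\le1/\lambda$. We write
$$
\tau=F\circ T\circ q .
$$
Then $T$ is cyclical exactly when $\tau$ preserves Lebesgue measure and $\tau^N=Id$ almost everywhere.

### 1.2. Modulus and total variation

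Write $TV$ for the essential variation on $(0,1)$. For every function $g$,
$$
\omega_T(h)\le h\,TV(g)+2\|T-g\|_{L^1}.\tag{1}
$$
Changing only the first $n$ digits approximates $S$ within $N^{-n}$, and each digit adds a bounded amount of variation. Hence $\omega_S(h)\le Ch\log(1/h)$. The issue is whether another optimal map could skip most scales. We will use the following converse of (1).

**Lemma 1.1.** *Let $T$ be cyclical, $0<h<1$ and $K=\Lambda^2(1+\omega_T(h)/h)$. There is a $1$-periodic Lipschitz function $g:\mathbb R\to[0,1]$ with*
$$
\int_0^1|g'|\le K,\qquad \int_0^1|\tau-g|\le hK.\tag{2}
$$

*Proof.* Extend $T$ periodically and put $g_0(x)=h^{-1}\int_0^hT(x+s)\,ds$. Both $h\int_0^1|g_0'|$ and $\int_0^1|T-g_0|$ are at most $\omega_T(h)+h$. Take $g=F\circ g_0\circ q$ on $[0,1]$, and note that $g(0)=g(1)$ and $\Lambda\ge1$. ∎

## 2. Cyclical maps with repulsive harmonic cost: existence

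We keep the cyclic pattern of the digits of $S$, but let the cut points depend on $\rho$. They are found by the fixed point argument of Nash [9]. In this section indices are taken modulo $N$.

A *cube* is a family $(J_0,\dots,J_{N-1})$ of half-open intervals in $[0,1)$ of the same positive length, called its *sides*. It is *balanced* if $\sum_i\langle q\rangle_{J_i}=Nm$, where $\langle q\rangle_J$ is the average of $q$ on $J$.

**Lemma 2.1.** *Assume $\Lambda<(N-1)\lambda$, and put $\theta=\frac{2\Lambda}{\Lambda+(N-1)\lambda}<1$. A balanced cube $(J_i)$ of length $\ell$ splits into at most $N$ balanced cubes of length at most $\theta\ell$, whose $i$-th sides partition $J_i$ for every $i$.*

*Proof.* Let $p=(p_0,\dots,p_{N-1})$ be a probability vector. Cut $J_i$ into intervals $J_i^j$ of length $p_j\ell$, with $J_i^j$ in position $(i+j)\bmod N$ from the left. Set
$$
\varphi_j(p)=\sum_i\langle q\rangle_{J_i^j}-Nm,
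$$
where the average on a degenerate interval is the value of $q$ at its location. The functions $\varphi_j$ are continuous. Since the cube is balanced, $\sum_jp_j\varphi_j(p)=0$.

By Brouwer's theorem, the map
$$
p\longmapsto\Big(\frac{p_j+\varphi_j(p)^+}{1+\sum_k\varphi_k(p)^+}\Big)_j
$$
has a fixed point. There $\varphi_j^+=p_j\sum_k\varphi_k^+$. If the last sum were positive, we would get $\sum_j p_j\varphi_j>0$. Hence $\varphi_j\le0$ for all $j$, with equality whenever $p_j>0$. The cubes $(J_i^j)_i$ with $p_j>0$ are therefore balanced.

Fix such a $j$ and put $\bar p=(p_j+p_{j+1})/2$. For $N-1$ values of $i$, the interval $J_i^{j+1}$ immediately follows $J_i^j$, and their midpoints are at distance $\bar p\ell$. For the remaining value, $J_i^{j+1}$ is first and $J_i^j$ is last, and the distance is $(1-\bar p)\ell$.

The averages of $q$ on two non-overlapping intervals differ by between $1/\Lambda$ and $1/\lambda$ times the distance of the midpoints, as one sees by parametrizing both affinely. Thus
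$$
0\ge\varphi_{j+1}-\varphi_j\ge\frac{(N-1)\bar p\ell}{\Lambda}-\frac{(1-\bar p)\ell}{\lambda},
$$
which gives $p_j\le2\bar p\le\theta$. ∎

**Theorem 2.2.** *Assume $\Lambda<(N-1)\lambda$. There is a flat cyclical map $T$ such that*
$$
\omega_{T^k}(h)\le Ch\log(1/h)\qquad\text{for } 1\le k<N,\ 0<h\le\tfrac12 .
$$
*There are also cyclical maps $T_n$, $n\ge1$, with $TV(T_n)\le Cn$ and $\mathcal E(T_n)\le C\theta^{2n}$. The constant depends only on $N,\lambda,\Lambda$.*

*Proof.* Generation $0$ consists of the cube $J_i=[i/N,(i+1)/N)$, which is balanced. Later generations are obtained by Lemma 2.1. The sides of the cubes of generation $n$ partition $[0,1)$ into finitely many intervals of length at most $\theta^n$.

Let $\tau_n$ translate $J_i$ onto $J_{i+1}$ in each cube of generation $n$. It preserves Lebesgue measure, and $\tau_n^N=Id$. For every $n'\ge n$, the map $\tau_{n'}^k$ sends $J_i$ onto $J_{i+k}$. Hence $\tau_n^k$ converges uniformly to a measure-preserving map $\psi_k$, and $|\psi_k-\tau_n^k|\le\theta^n$.

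On $J_i$, the difference $\tau_{n+1}^k-\tau_n^k$ is a step function with at most $N$ steps, bounded by $|J_i|$. Its variation on $(0,1)$ is thus at most $2N$, and
$$
TV(\tau_n^k)\le2+2Nn .
$$

Put $\tau=\psi_1$. For almost every $u$, the point $\psi_k(u)$ is not an endpoint of any side. If such a $u$ lies in a side $J_i$, then $\psi_k(u)\in J_{i+k}$. Both $\tau(\psi_k(u))$ and $\psi_{k+1}(u)$ then lie in the closure of $J_{i+k+1}$. This holds in every generation, so $\tau^k=\psi_k$ almost everywhere. In particular $\tau^N=Id$ almost everywhere.

Since the cubes are balanced,
$$
\Big|\sum_kq(\tau_n^ku)-Nm\Big|\le N\theta^n/\lambda .
$$
So $T=q\circ\tau\circ F$ is flat, and $T_n=q\circ\tau_n\circ F$ satisfies the bound on $\mathcal E$. Finally,
$$
TV(T_n^k)\le(2+2Nn)/\lambda,\qquad \|T^k-T_n^k\|_\infty\le\theta^n/\lambda .
$$
Apply (1) with the least $n$ such that $\theta^n\le h$. ∎

**Remark 2.3.** For the uniform measure one may always take $p_j=1/N$, which gives $T=S$. It is asked in [5] whether absolutely continuous flat measures have cyclical optimal maps. This fails in general by [7], and Theorem 2.2 gives a class for which it holds.

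## 3. Upcrossings meet periodic maps

We show that a periodic measure-preserving map with little variation looks, at some small scale, like a translation or a reflection. The principle that a function of small variation is almost affine at most scales goes back to Dorronsoro [6] and Jones [8]. We need a form of it that survives composition, because we assume nothing about the moduli of the iterates.

### 3.1. Counting bad scales

**Theorem 3.1** (Bishop [2]; see also [1, Section 4]). *Let $R$ preserve a probability measure $\nu$, let $f\in L^1(\nu)$, and put $A_nf=\frac1n\sum_{i<n}f\circ R^i$. For $\alpha<\beta$, let $U(y)$ be the number of successive passages of the sequence $(A_nf(y))_{n\geq1}$ from a value below $\alpha$ to a value above $\beta$. Then*
$$
\int U\,d\nu\le\frac1{\beta-\alpha}\int(f-\alpha)^+d\nu .
$$

We also use the maximal ergodic inequality $\nu\{\sup_nA_nf>\beta\}\le\|f\|_1/\beta$, valid for $\beta>0$.

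Let $g$ be Lipschitz and $1$-periodic with $\int_0^1|g'|\le K$, and write
$$
a(y,t)=\frac{g(y+t)-g(y)}t .
$$

**Definition 3.2** (Good scales). Fix $0<\delta\le1/12$. A *scale* is a number $r=\pm2^{-n}$, with $n\ge0$ an integer. Put $M=\max\{1,|a(y,r)|\}$. The *window* of $r$ at $y$ is $\{t:\delta\le t/r\le M/\delta\}$. The scale $r$ is *good* for $y$ if
$$
|a(y,t)-a(y,r)|\le\delta M\quad\text{for all $t$ in the window},
$$
and *bad* otherwise. We denote by $b(y)$ the number of bad scales.

The window grows with the slope. This is what will allow us to compose.

**Lemma 3.3.** *We have $\int_0^1b(y)\,dy\le C_\delta K$.*

*Proof.* By reflection it suffices to count positive scales. Let $n_{\alpha,\beta}(y)$ be the largest number of disjoint intervals in $(0,\infty)$ on each of which $a(y,\cdot)$ takes a value below $\alpha$ and a value above $\beta$. We claim that
$$
\int_0^1n_{\alpha,\beta}\le\frac{3K}{\beta-\alpha}\qquad\text{if }0\le\alpha<\beta\ \text{ or }\ \alpha<\beta\le0.\tag{3}
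$$

Replacing $g$ by $-g$ if needed, assume $\alpha\ge0$. Apply Theorem 3.1 to the rotation of $\mathbb R/\mathbb Z$ by $2^{-l}$ and to $f=a(\cdot,2^{-l})$. Then $\|f\|_1\le K$ and $A_nf(y)=a(y,n2^{-l})$. Let $l\to\infty$. By continuity and monotone convergence, the number $U(y)$ of upcrossings of $t\mapsto a(y,t)$ satisfies $\int U\le K/(\beta-\alpha)$. Likewise, the set $G=\{y:\sup_{t>0}a(y,t)>\beta\}$ has measure at most $K/\beta$. Choosing low and high values alternately in the disjoint intervals gives $n_{\alpha,\beta}\le2U+\mathbf 1_G$. This proves (3).

Now let $r$ be bad for $y$, with $2^j\le M<2^{j+1}$, and put $d_j=\delta2^j/3$. On the window, $a(y,\cdot)$ moves away from $a(y,r)$ by more than $3d_j$. It therefore takes values on both sides of some interval $[ld_j,(l+1)d_j]\subset[-2^{j+2},2^{j+2}]$, with $l\in\mathbb Z$. For each $j$ there are at most $24/\delta$ such intervals.

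The window is contained in $[\delta r,2^{j+1}r/\delta]$. Two scales with the same $j$ thus have disjoint windows if their exponents differ by at least $w_j=j+2+\lceil2\log_2(1/\delta)\rceil$. So at most $w_j\,n_{ld_j,(l+1)d_j}(y)$ bad scales correspond to a given pair $(j,l)$. By (3),
$$
\int_0^1b\le2\sum_{j\ge0}w_j\cdot\frac{24}\delta\cdot\frac{9K}{\delta2^j}=C_\delta K .\qquad∎
$$

### 3.2. Rigidity

Let $\tau:[0,1]\to[0,1]$ preserve Lebesgue measure, with $\tau^N=Id$ almost everywhere.

**Definition 3.4** (Rigid points). Let $\sigma,r>0$ and $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{N-1})\in\{\pm1\}^N$. A point $x\in[0,1-r]$ is *$(\sigma,r,\varepsilon)$-rigid* if
$$
|\tau^k(x+t)-\tau^k(x)-\varepsilon_kt|\le\sigma r,\qquad k=0,\dots,N-1,\tag{4}
$$
for all $t\in[0,r]$ outside a set of measure at most $\sigma r$.

**Proposition 3.5.** *For every $\sigma>0$ there are $C,h_0>0$, depending only on $N$ and $\sigma$, with the following property. Let $h<h_0$ and $K\ge1$, and suppose that (2) holds for a $1$-periodic Lipschitz function $g:\mathbb R\to[0,1]$. Then every $x$ outside a set of measure at most $CK/\log(1/h)$ is $(\sigma,r,\varepsilon)$-rigid for some $\varepsilon$ and some scale $r\in[h^{1/4},h^{1/8}]$.*

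*Proof.* We may assume $K\le\log(1/h)$, since otherwise there is nothing to prove. Fix $\delta\le4^{-N}$, to be chosen at the end in terms of $N$ and $\sigma$. Extend $\tau$ periodically and put
$$
Z=\{|\tau-g|>h^{1/2}\},\qquad \mathcal S=\{\text{scales } r:\ |r|\ge h^{1/3}\}.
$$
By (2), the measure of $Z$ in one period is at most $Kh^{1/2}$. If $h_0$ is small, then
$$
h^{1/2}\le Kh^{1/2}\le\delta^2|r|\qquad\text{for all }r\in\mathcal S.\tag{5}
$$

*Step 1: good scales do not contract.* Let $r\in\mathcal S$ be good for $y$, and put $a=a(y,r)$. We claim that
$$
|a|\ge1-6\delta\ge\tfrac12.\tag{6}
$$
Suppose $|a|\le1$. If $\delta\le t/r\le1$ and $y+t\notin Z$, then $|\tau(y+t)-g(y)-at|\le2\delta|r|$. By (5), these points $y+t$ form a set of measure at least $(1-2\delta)|r|$ within one period. They are mapped into an interval of length $(|a|+4\delta)|r|$. Since $\tau$ preserves measure, (6) follows.

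*Step 2: the successor of a good scale.* For such an $r$, let $r^+$ be the signed power of two with $1\le ar/r^+<2$. Since $g$ takes values in $[0,1]$, we have $|ar|\le1$. So $r^+$ is a scale, and $|r^+|\ge|r|/4$ by (6).

For fixed $y$, the map $r\mapsto r^+$ is at most four-to-one. Indeed, let $r,\tilde r\in\mathcal S$ be good scales with slopes $a,\tilde a$, the same sign and the same successor, and let $|r|<|\tilde r|$. Then
$$
\tilde r/r<2|a|/|\tilde a|\le4|a|,
$$
so $\tilde r$ lies in the window of $r$. Hence $|\tilde a-a|\le2\delta|a|\le|a|/2$. The first inequality above now gives $\tilde r/r<4$, that is, $\tilde r=2r$.

*Step 3: a chain of good scales along an orbit.* Put $x_k=\tau^k(x)$. Start from a scale $r_0\in[h^{1/4},h^{1/8}]$. If $r_k$ is good for $x_k$, let $r_{k+1}$ be its successor at $x_k$; otherwise stop. For small $h$ we have $4^{-N}h^{1/4}\ge h^{1/3}$, so $r_k\in\mathcal S$ whenever it is defined and $k\le N$.

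By Step 2, at most $\sum_{k<N}4^kb(x_k)$ starting scales lead to a bad $r_k$ with $k<N$. By Lemma 3.3 and invariance of the measure, the integral of this number is at most $4^NC_\delta K$. For small $h$ there are at least $\frac18\log(1/h)$ starting scales. Hence, for $x$ outside a set of measure at most $CK/\log(1/h)$, some starting scale makes all of $r_0,\dots,r_{N-1}$ good.

We also discard the points with $x>1-h^{1/8}$, with $x_N\ne x$, or with $x_k\in Z$ for some $k<N$. Their measure is at most $h^{1/8}+NKh^{1/2}$, which only changes $C$.

*Step 4: closing the orbit.* Fix a remaining point $x$ and its chain, and write $r=r_0$ and $a_k=a(x_k,r_k)$. Consider the $t\in[2^N\delta r,r]$ such that $\tau^N(x+t)=x+t$ and $\tau^k(x+t)\notin Z$ for $k<N$. By (5), they fill $[0,r]$ up to measure $(2^N\delta+N\delta^2)r$. Put $t_k=\tau^k(x+t)-x_k$. We prove by induction that
$$
2^{N-k}\delta\le t_k/r_k\le4^k,\qquad 0\le k\le N .
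$$
This is clear for $k=0$. If it holds for some $k<N$, then $t_k$ lies in the window of $r_k$ at $x_k$. Neither $x_k$ nor $x_k+t_k$ belongs to $Z$, so (5) and (6) give
$$
|t_{k+1}-a_kt_k|\le2\delta|a_kt_k|+2\delta^2|r_k|\le6\delta|a_kt_k| .
$$
Thus $t_{k+1}=a_kt_k(1+e_k)$ with $|e_k|\le6\delta$. Together with $1\le a_kr_k/r_{k+1}<2$, this completes the induction.

Since $t_N=t$, we have $\prod_{k<N}a_k(1+e_k)=1$. By (6), each $|a_k|$ is therefore $1+O(\delta)$, with a constant depending only on $N$. It follows that $t_k=\varepsilon_kt+O(\delta r)$, where $\varepsilon_0=1$ and $\varepsilon_k=\operatorname{sign}(a_0\cdots a_{k-1})$. These signs do not depend on $t$. For $\delta$ small, $x$ is $(\sigma,r,\varepsilon)$-rigid. ∎

## 4. Cyclical maps with repulsive harmonic cost: the lower bound

### 4.1. An odd number of marginals

The argument in [5] rests on the fact that an odd number of signs cannot sum to zero. Proposition 3.5 makes it quantitative.

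**Theorem 4.1.** *Let $N$ be odd and $(N-1)\Lambda<(N+1)\lambda$. There are $c,h_0>0$, depending only on $N,\lambda,\Lambda$, such that for every cyclical map $T$,*
$$
\mathcal E(T)<h<h_0\quad\Longrightarrow\quad\omega_T(h)\ge c\,h\log(1/h).
$$

*Proof.* Put
$$
\kappa=\frac{N+1}{2\Lambda}-\frac{N-1}{2\lambda}>0,\qquad\sigma=\min\Big\{\frac14,\frac{\kappa\lambda}{4N}\Big\},\qquad D(u)=\sum_{k<N}q(\tau^ku)-Nm .
$$
We have $\int_0^1D^2=\mathcal E(T)<h$. So the set $B=\{|D|\ge\kappa h^{1/4}/8\}$ has measure at most $64h^{1/2}/\kappa^2$, which is less than $h^{1/4}/4$ for small $h$.

Take $K$ from Lemma 1.1 and $C$ from Proposition 3.5, and suppose that $CK\le\frac12\log(1/h)$. Then some $x\notin B$ is $(\sigma,r,\varepsilon)$-rigid with $r\ge h^{1/4}$. The $t\in[r/2,r]$ satisfying (4) have measure at least $r/4>|B|$, so one of them has $x+t\notin B$.

At least $(N+1)/2$ of the signs $\varepsilon_k$ agree, and $1/\Lambda\le q'\le1/\lambda$. Hence (4) gives
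$$
|D(x+t)-D(x)|\ge\kappa t-N\sigma r/\lambda\ge\kappa r/4\ge\kappa h^{1/4}/4 .
$$
This contradicts $x,x+t\notin B$. Therefore $\Lambda^2(1+\omega_T(h)/h)>\log(1/h)/(2C)$, and the claim follows after decreasing $h_0$. ∎

**Corollary 4.2.** *Under the same assumptions cyclical optimal maps exist, and for small $h$*
$$
c\,h\log(1/h)\le\inf\{\omega_T(h):T\text{ cyclical optimal}\}\le C\,h\log(1/h).
$$
*One map achieves the upper bound for all $h$; for the uniform measure, $S$ does. Moreover, for large $V$,*
$$
e^{-CV}\le\inf\{\mathcal E(T):T\text{ cyclical},\ TV(T)\le V\}\le e^{-cV}.
$$

*Proof.* Since $\frac{N+1}{N-1}\le N-1$, Theorem 2.2 applies. It shows that $\mu$ is flat and gives both upper bounds. The first lower bound is Theorem 4.1 with $\mathcal E(T)=0$. For the second, take $h=e^{-2V/c}$, with $c$ from Theorem 4.1. Then $\omega_T(h)\le hV<c\,h\log(1/h)$, so $\mathcal E(T)\ge h$. ∎

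For three marginals this settles the question for every measurable density with $\Lambda<2\lambda$.

**Example 4.3** (The threshold is sharp). Let $N=2p+1$. Take $\rho=\Lambda$ on an initial interval of mass $(p+1)/N$ and $\rho=\lambda$ on the rest, with $\Lambda/\lambda=\frac{p+1}p=\frac{N+1}{N-1}$. For $0<s<1/N$ set
$$
u_i=\frac iN+s\quad(0\le i\le p),\qquad u_i=\frac{i+1}N-s\quad(p<i<N),
$$
and let $\tau(u_i)=u_{i+1}$, with indices modulo $N$. The derivative of $\sum_iq(u_i)$ with respect to $s$ is $(p+1)/\Lambda-p/\lambda=0$. The corresponding map $T$ is flat, cyclical and piecewise affine.

### 4.2. Any number of marginals

For even $N$ and symmetric $\rho$, the map $T(x)=1-x$ is optimal. We now show that such solutions are exceptional.

**Definition 4.4** (Non-resonant densities). The density $\rho$ is *non-resonant* if, for some integer $s\ge1$, we have $q\in C^s([0,1])$ and the system
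$$
\sum_{k=0}^{N-1}\varepsilon_k^{\,j}\,q^{(j)}(u_k)=0,\qquad j=1,\dots,s,
$$
has no solution $u\in[0,1]^N$, $\varepsilon\in\{\pm1\}^N$.

**Theorem 4.5.** *If $\rho$ is non-resonant, every flat cyclical map satisfies*
$$
\liminf_{h\to0}\frac{\omega_T(h)}{h\log(1/h)}>0 .
$$

*Proof.* Suppose that the lower limit is zero. Let $E_\varepsilon$ be the Borel set of points that, for every integer $l\ge1$, are $(1/l,r_l,\varepsilon)$-rigid for some positive scale $r_l<1/l$.

Apply Lemma 1.1 and Proposition 3.5 along a sequence realizing the lower limit. The measures of the exceptional sets tend to zero. So, for every $l$, almost every point is $(1/l,r,\varepsilon)$-rigid for some positive scale $r<1/l$ and some $\varepsilon$. One sign vector must occur for infinitely many $l$, so the sets $E_\varepsilon$ cover almost all of $[0,1]$. Fix $\varepsilon$ with $|E_\varepsilon|>0$.

Put $\Gamma(x)=(x,\tau x,\dots,\tau^{N-1}x)$ and
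$$
f_0(u)=\sum_kq(u_k)-Nm,\qquad f_j(u)=\sum_k\varepsilon_k^{\,j}q^{(j)}(u_k)\quad(1\le j\le s).
$$
Then $f_{j+1}=\varepsilon\cdot\nabla f_j$. We show by induction that $f_j\circ\Gamma=0$ almost everywhere on $E_\varepsilon$. For $j=0$ this is flatness.

Assume it for some $j<s$, and let $x\in A$ be a density point of $A=E_\varepsilon\cap\{f_j\circ\Gamma=0\}$. For large $l$ there is $t_l\in[r_l/2,r_l]$ such that $x+t_l\in A$ and (4) holds with $\sigma=1/l$. Then $\Gamma(x+t_l)=\Gamma(x)+t_l\varepsilon+o(t_l)$, and so
$$
0=f_j(\Gamma(x+t_l))-f_j(\Gamma(x))=t_l\,f_{j+1}(\Gamma(x))+o(t_l).
$$
This completes the induction. Thus $f_1,\dots,f_s$ have a common zero, contradicting non-resonance. ∎

**Proposition 4.6.** *A positive $C^1$ density with nowhere vanishing derivative is non-resonant for every $N$. For each $N$, the non-resonant densities contain an open dense subset of the positive probability densities in $C^{2N+1}([0,1])$.*

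*Proof.* In the first case $q''=-\rho'(q)/\rho(q)^3$ has a strict sign, so the equation with $j=2$ has no solution.

For the second statement take $s=2N+2$. The condition is open by compactness. To prove density we may assume $\rho$ smooth. For $z\in\mathbb R^{N+1}$ let $q_z(v)=q(v)+\sum_{i=1}^{N+1}z_iv^{2i}$. Given $u\in[0,1]^N$, the equations
$$
\sum_kq_z^{(2j)}(u_k)=0,\qquad j=1,\dots,N+1,
$$
do not involve $\varepsilon$. They form a triangular linear system in $z$ with diagonal entries $N(2j)!$. Its solution $z(u)$ is smooth in $u$, so the set $z([0,1]^N)$ is negligible in $\mathbb R^{N+1}$. For small $z$ outside this set, $q_z/q_z(1)$ is the quantile function of a non-resonant density close to $\rho$. ∎

Combining Theorems 2.2 and 4.5 gives the following.

**Corollary 4.7.** *Let $\rho$ be non-resonant and $\Lambda<(N-1)\lambda$. Some cyclical optimal map has modulus $O(h\log(1/h))$. None has modulus $o(h\log(1/h))$, even along a sequence.*

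For instance, when $N$ is even, an arbitrarily small linear tilt of the uniform density rules out all cyclical optimal maps of bounded variation.

## 5. The Coulomb cost and higher dimension

For three electrons in $\mathbb R^3$ with radial density, the Coulomb problem reduces to a problem on the radii [5, Section 3], with cost
$$
c_1(r_1,r_2,r_3)=\min\Big\{\sum_{i<j}|x_i-x_j|^{-1}:|x_i|=r_i\Big\}.
$$
The Taylor expansion of $c_1$ at $(1,1,1)$, see [11, Appendix A], has the form
$$
c_1(1+v_1,1+v_2,1+v_3)=\sum_iP(v_i)+\tfrac{\sqrt3}{10}(v_1+v_2+v_3)^2+O(|v|^3),\tag{7}
$$
with $P$ a quadratic polynomial. Let the radius be uniformly distributed on $[1,1+w]$, and write radial cyclical maps as $1+wu\mapsto1+w\tau(u)$.

**Corollary 5.1** (Thin shells). *There is $c>0$ such that, for every $A>0$ and all sufficiently small $w$, a radial cyclical map whose cost is within $Aw^3$ of the minimum has $TV(\tau)\ge c\log(1/w)$. Conversely, accuracy $O(w^3)$ is achieved with $TV(\tau)=O(\log(1/w))$.*

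*Proof.* By (7), the cost of a plan $\gamma$, written in the variables $u_i$, is
$$
B_w+\tfrac{\sqrt3}{10}w^2\int\big|u_1+u_2+u_3-\tfrac32\big|^2d\gamma+O(w^3),
$$
where $B_w$ does not depend on $\gamma$. The uniform measure is flat, so the minimum is $B_w+O(w^3)$. The hypothesis therefore gives $\mathcal E(\tau)<C_Aw$. Apply Theorem 4.1 with $h=C_Aw$, and use $\omega_\tau(h)\le h\,TV(\tau)$. For the converse, take the map $T_n$ of Theorem 2.2 with the least $n$ such that $\theta^{2n}\le w$. ∎

Our lower bounds need the group law, since [5] gives piecewise affine non-cyclical solutions for three uniform marginals. They also fail in dimension three.

**Example 5.2** (A piecewise affine solution on $[0,1]^3$). Let $N$ be odd. Let $\Omega$ consist of four copies of $[0,1]^3$, indexed by the $b\in\{0,1\}^3$ with even sum. Using the non-cyclical solution just mentioned in each coordinate, define on $\Omega$
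$$
\begin{aligned}
\Phi_0(s,b)&=\big(1-s_1,\ \tfrac{s_2+b_2}2,\ \tfrac{s_3+1-b_3}2\big),\\
\Phi_1(s,b)&=\big(\tfrac{s_1+1-b_1}2,\ 1-s_2,\ \tfrac{s_3+b_3}2\big),\\
\Phi_2(s,b)&=\big(\tfrac{s_1+b_1}2,\ \tfrac{s_2+1-b_2}2,\ 1-s_3\big).
\end{aligned}
$$
Any two entries of $b$ determine the third. Hence each $\Phi_i$ is, up to null sets, a bijection onto the cube, with Jacobian of absolute value $1/4$. Add $(N-3)/2$ pairs $\Phi_0,\ (1,1,1)-\Phi_0$ to obtain $\Phi_0,\dots,\Phi_{N-1}$, with sum $\frac N2(1,1,1)$.

Let $\Psi_i$ be $\Phi_i$ followed by $y\mapsto(\frac{y_1+i}N,y_2,y_3)$. The images of the $\Psi_i$ are slabs partitioning the cube, and the sum of the $\Psi_i$ is still $\frac N2(1,1,1)$. Define $T=\Psi_{i+1}\circ\Psi_i^{-1}$ on the $i$-th slab, with indices modulo $N$. This is a cyclical optimal map for the uniform measure, affine on each of $4N$ boxes.

## 6. Conclusion

On an interval, the modulus $h\log(1/h)$ of the fractal map of [5] is the best possible for odd $N$. It is also the best possible, for every $N\ge3$, for generic smooth densities with $\Lambda<(N-1)\lambda$.

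We have not determined the best constant in front of $h\log(1/h)$, even for three uniform marginals. The lower bound of Theorem 4.5 needs no restriction on $\Lambda/\lambda$, but our construction does. We do not know for which other flat densities this modulus is attained.

## References

1. J. Avigad, P. Gerhardy and H. Towsner. Local stability of ergodic averages. *Trans. Amer. Math. Soc.* 362 (2010), 261–288.
2. E. Bishop. *Foundations of Constructive Analysis.* McGraw-Hill, 1967.
3. M. Colombo, L. De Pascale and S. Di Marino. Multimarginal optimal transport maps for one-dimensional repulsive costs. *Canad. J. Math.* 67 (2015), 350–368.
4. M. Colombo and S. Di Marino. Equality between Monge and Kantorovich multimarginal problems with Coulomb cost. *Ann. Mat. Pura Appl.* 194 (2015), 307–320.
5. S. Di Marino, A. Gerolin and L. Nenna. Optimal transportation theory with repulsive costs. arXiv:1506.04565, 2015.
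6. J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95 (1985), 21–31.
7. A. Gerolin, A. Kausamo and T. Rajala. Non-existence of optimal transport maps for the multi-marginal repulsive harmonic cost. *SIAM J. Math. Anal.* 51 (2019); arXiv:1805.00417.
8. P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102 (1990), 1–15.
9. J. Nash. Non-cooperative games. *Ann. of Math.* 54 (1951), 286–295.
10. G. Puccetti, B. Wang and R. Wang. Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. *Insurance Math. Econom.* 53 (2013), 821–828.
11. M. Seidl, S. Di Marino, A. Gerolin, L. Nenna, K. J. H. Giesbertz and P. Gori-Giorgi. The strictly-correlated electron functional for spherically symmetric systems revisited. arXiv:1702.05022, 2017.
12. B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.* 102 (2011), 1344–1360.
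13. R. Wang. Current open questions in complete mixability. *Probab. Surv.* 12 (2015); arXiv:1411.6190.
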